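# Minimax Rates of the Least Squares Estimator: Mis-specified Isotonic Regression in Three or More Dimensions with a Locally Lipschitz Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies isotonic regression on a cubic lattice of $n$ points in $[0,1]^d$, $d\ge3$, when the regression function need not be monotone and the target is its monotone projection on the lattice. We assume only that this projection is Lipschitz on a fixed neighbourhood of an interior cube. For independent sub-Gaussian errors, not necessarily identically distributed, the minimax rate on the cube is exactly $n^{-1/d^2}$, both pointwise and uniformly, and least squares attains it. Under a correct model the pointwise rate is $n^{-1/(d+2)}$. The lower bound holds even when the regression function is bounded and equals a known monotone linear function on the whole neighbourhood. It persists, up to a logarithmic factor, for i.i.d. Gaussian errors. For the polynomially β-mixing errors of Bagchi and Dhar, the pointwise minimax rate is exactly $n^{-1/(d(d+1))}$, again attained by least squares.

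## 1. Introduction

Isotonic regression needs no bandwidth, and yet it behaves like a local method. With one covariate, its accuracy at a point is controlled by the regularity of the target near that point. This remains true when the regression function is not monotone, provided that the target is taken to be the closest monotone function.

With several covariates, Bagchi and Dhar [1] studied uniform convergence to the closest monotone function under dependent errors. They assume a continuously differentiable regression function. Their argument passes from mean square convergence to uniform convergence through Lipschitz continuity on an interior cube. It is natural to ask whether local Lipschitz continuity of the target can replace the global assumption, and whether it gives the usual Lipschitz rate.

For $d\ge3$, we show that it does give convergence. However, the exponent falls from $1/(d+2)$ to $1/d^2$ already for independent errors, and no estimator avoids this loss. With five covariates, $n^{-1/7}$ becomes $n^{-1/25}$. The loss is caused entirely by mis-specification away from the region of interest.

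### 1.1. Literature Review and Major Contribution

For $d=1$, Chatterjee, Guntuboyina and Sen [4] obtained global risk bounds for estimating the projection. The result closest to our question is due to Yang and Barber [16, Theorem 4]. For an arbitrary regression function, it bounds the error by $O((\log n/n)^{1/3})$ at interior points near which the projection is Lipschitz. For the Grenander estimator, Jankowski [10] showed that mis-specification can even improve the local rate.

For $d\ge3$, Han, Wang, Chatterjee and Samworth [8] found the global mean squared error $n^{-1/d}$, up to logarithms. Oracle inequalities extend such global bounds to mis-specified models [2, 8]. Under a correct model, block estimators attain the optimal local rate $n^{-1/(d+2)}$ [9]. Their mis-specified theory [5] concerns the noiseless block estimator, which is a different target. Sup-norm bounds for mis-specified least squares over Lipschitz classes appear in [17]. We know of no earlier result that determines the local minimax rate for the multivariate monotone projection.

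Our contribution is to determine this rate, with matching bounds free of logarithms, for independent errors and for the polynomially mixing errors of [1]. In particular, the local guarantee of [16] cannot be extended to $d\ge3$ at the rate of a correct model, whatever estimator is used.

### 1.2. Mathematical Challenges

The first difficulty concerns the upper bound. The usual local analysis inserts a rectangle into the min-max formula, and this fails when the regression function is not monotone. We instead follow a connected component of the set on which the estimate exceeds the target, and we measure its volume at a suitable scale.

The second difficulty is to transmit a perturbation over a long distance. Moving the projection by $h$ on a tube of length one and width $h$ takes a total mass of order $nh^d$. An antichain of design points can hide a mass of order $n^{1-1/d}$. Equating the two gives $h=n^{-1/d^2}$. For this balance to be attained, a *bounded* function must tie the whole antichain to the tube through a set no larger in order than the tube. We use a thin sheet reinforced by a dyadic network of veins.

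The third difficulty is that pulling on a tube normally creates a jump along its boundary. We avoid this by placing additional mass at the opposite end of the tube, at every level that has to move.

Several ingredients come from earlier work. Antichains are used for lower bounds in [8], and the equality constraints created by mis-specification are studied in [6]. Dyadic networks are familiar from branched transport [15]. Moment matching comes from [11, 3], and Chebyshev extrapolation is used for that purpose in [14].

### 1.3. Organization of the Article

Section 2 gives the model and the main results. Section 3 discusses their scope, and Section 4 contains the proofs.

## 2. Model and Main Results

### 2.1. Model and Its Estimator

Let $d\ge3$, $G=\{0,\dots,N\}^d$ and $n=(N+1)^d$. We observe
$$y_i=m(i/N)+\epsilon_i,\qquad i\in G,$$
and we abbreviate $m(i/N)$ to $m(i)$. The order on $G$ is coordinatewise, "monotone" means non-decreasing, and $\mathbf 1=(1,\dots,1)$. Let $\Pi$ be the Euclidean projection onto the cone of monotone functions on $G$. The estimator and its target are
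$$\hat m_n=\Pi y,\qquad m_n^*=\Pi m .$$

This is the usual target for a fixed design [4, 6, 16]. It is the lattice version of the $L^2$ projection in [1]. Without a global bound on the modulus of continuity of $m$, the latter is not determined, even approximately, by the values of $m$ on the design.

### 2.2. Basic Concepts

On any finite partially ordered set, a monotone function $f$ is the projection of $g$ if and only if
$$\langle g-f,f\rangle=0\quad\text{and}\quad\langle g-f,\phi\rangle\le0\ \text{ for all monotone }\phi. \tag{2.1}$$
Equivalently, $\langle g-f,\phi-f\rangle\le0$ for all monotone $\phi$; see [13].

Fix $0<a_0<a<b<b_0<1$ and $K,M>0$. Put
$$I=\{i\in G:i/N\in[a,b]^d\},\qquad D=\{i\in G:i/N\in[a_0,b_0]^d\}.$$
Our upper bounds hold over the class $\mathcal F_n$ of all functions $m$ such that
$$|m_n^*(i)-m_n^*(i')|\le K\|i-i'\|_\infty/N\qquad\text{for } i,i'\in D. \tag{2.2}$$
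Our lower bounds hold over the subclass $\mathcal F_n^0$ of infinitely differentiable $m\in\mathcal F_n$ with
$$|m|\le M\ \text{ on }[0,1]^d,\qquad m(x)=\tau(x_2+\dots+x_d)\ \text{ on }[a_0,b_0]^d .$$
Here $\tau>0$ is a known, sufficiently small constant that does not depend on $n$.

### 2.3. Dependence Structure

For a nonzero vector $k$ of nonnegative integers, define as in [1]
$$\beta_k=\sup_{l\in\mathbb Z^d}\beta\big(\sigma(\epsilon_i:i\le l-k),\ \sigma(\epsilon_i:i\ge l)\big),$$
where $\beta(\cdot,\cdot)$ is the coefficient of absolute regularity. Fix $\sigma,C_\beta>0$, $r>1$ and $L>r/(r-1)$. We consider two classes of centred errors.

**(E1)** The errors are independent, have a common variance, and satisfy $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**(E2)** The errors form a second-order stationary field with $\mathbb E|\epsilon_i|^{2r}\le\sigma^{2r}$ and $\beta_k\le C_\beta\prod_j(1\vee k_j)^{-L}$.

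Condition (E2) is condition (C2)(b) of [1] with its constants fixed.

### 2.4. Rates of Convergence: Characterization

Throughout, $n$ is sufficiently large and $i^0$ is any point of $I$. The constants $c,C>0$ depend only on the fixed parameters above. Infima are taken over all estimators $T=T(y)$.

**Theorem 2.1.** *For $d\ge3$,*
$$c\,n^{-1/d^2}\le\inf_T\sup_{\mathcal F_n^0,\,(\mathrm E1)}\mathbb E|T-m_n^*(i^0)|\le\sup_{\mathcal F_n,\,(\mathrm E1)}\mathbb E\max_{i\in I}|\hat m_n(i)-m_n^*(i)|\le C\,n^{-1/d^2}.$$
*Moreover, for $m\in\mathcal F_n$, errors satisfying (E1), and $v\ge C$,*
$$\mathbb P\Big(\max_{I}|\hat m_n-m_n^*|\ge v\,n^{-1/d^2}\Big)\le C\exp(-cv^2N^{1/4}). \tag{2.3}$$

By the Borel–Cantelli lemma, the uniform rate also holds almost surely. The next theorem shows that the exponent is not an effect of unknown or unequal error distributions.

**Theorem 2.2.** *If $d\ge3$ and the errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma$ known, then*
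$$\inf_T\sup_{\mathcal F_n^0}\mathbb E|T-m_n^*(i^0)|\ge c\,n^{-1/d^2}\Big(\frac{\log\log n}{\log n}\Big)^{2/d}.$$

Dependence slows the rate further.

**Theorem 2.3.** *For $d\ge3$,*
$$c\,n^{-\frac1{d(d+1)}}\le\inf_T\sup_{\mathcal F_n^0,\,(\mathrm E2)}\mathbb E|T-m_n^*(i^0)|\le\sup_{\mathcal F_n,\,(\mathrm E2)}\mathbb E|\hat m_n(i^0)-m_n^*(i^0)|\le C\,n^{-\frac1{d(d+1)}}.$$

*Remark 2.4.* The numbers $a_0$ and $1-b_0$ may be arbitrarily small. Thus the slow rates occur even if $m$ is known, linear and monotone outside a thin fixed shell along the boundary.

## 3. Concluding Remarks

In three or more dimensions, estimating the monotone projection is not a local problem. Local smoothness of the target yields convergence, but with an exponent of order $d^{-2}$. Least squares attains the best exponent without knowing $K$ or the dependence structure.

The lower bounds are minimax statements. The least favourable functions depend on $n$, and their derivatives outside $[a_0,b_0]^d$ are not uniformly bounded. This is unavoidable. If $m$ has a bounded Lipschitz constant on the whole cube, then under (E1) local averaging followed by the sup-norm contraction $\Pi$ achieves the rate $(\log n/n)^{1/(d+2)}$.

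The least favourable error field in Theorem 2.3 also depends on $n$. It is strongly correlated along antichains, which the coefficients $\beta_k$ permit. We have not determined the exact logarithmic factor for i.i.d. Gaussian errors, the uniform rate under (E2), or the rates for $d=2$.

## 4. Technical Details and Proofs

We write ${\uparrow}E$ and ${\downarrow}E$ for the upper and lower sets generated by $E$, and $\delta_i$ for the indicator of the point $i$. Connectedness refers to nearest neighbours in $G$. No result of [1] is used.

### 4.1. Level Set Characterization

**Lemma 4.1.** *Let $s<t$, and let $E$ be a connected component of $\{\hat m_n\ge t\}\cap\{m_n^*\le s\}$. Then $E={\uparrow}E\cap\{m_n^*\le s\}$ and $\sum_E\epsilon_i\ge(t-s)|E|$.*

*Proof.* If $f$ is the projection of $g$, then (2.1) gives $\sum_U(g-f)\le0$ for every upper set $U$. Equality holds when $U$ is an upper level set of $f$, because $f-\eta1_U$ is then monotone for small $\eta>0$.

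Put $\hat U=\{\hat m_n\ge t\}$ and $W=\{m_n^*\le s\}$. Comparable points of $\hat U\cap W$ are joined by a monotone path in this set. Hence $E=\hat U\cap{\downarrow}E={\uparrow}E\cap W$, so $\hat U\setminus E$ and $W^c\cup E$ are upper sets. Comparing them with the level sets $\hat U$ and $W^c$ gives
$$\sum_E(y-\hat m_n)\ge0,\qquad\sum_E(m-m_n^*)\le0 .$$
Subtracting these proves the claim. ∎

### 4.2. Proof of the Upper Bounds

Reflecting the cube and changing signs preserves the form of the assumptions. It therefore suffices to treat positive deviations.

**Step 1: A large deviation produces a large set.** Suppose that $h>0$ and
$$\hat m_n(i^0)\ge t:=m_n^*(i^0)+2h. \tag{4.1}$$
Let $c_0=\frac12\min(a-a_0,\,b_0-b)$. Put $\lambda_0=N$ and $\lambda_j=2^{-j}c_0N$ for $j\ge1$, and put $s_j=m_n^*(i^0)+(3/4)^jh$. Let $E_j$ be the component of $i^0$ in $\{\hat m_n\ge t\}\cap\{m_n^*\le s_j\}$. Let $\Gamma_j$ be the lattice cube of sup-norm radius $\lambda_j$ about $i^0$.

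Take the first $j\ge0$ for which $E_{j+1}$ reaches sup-norm distance $\lfloor\lambda_{j+1}\rfloor$ from $i^0$. Such a $j$ exists because this distance is eventually zero. By minimality, $\lambda_j\ge1$ and $E_j\subset\Gamma_j$.

The set $E_{j+1}\cap\Gamma_{j+1}$ contains a path on which some coordinate takes at least $\lambda_{j+1}$ values. Put $\eta=N\min\{c_0,(s_j-s_{j+1})/K\}$. For each point $i$ of the path, all lattice points of $i+[0,\eta]^d$ lie in $D$. They also lie in $E_j$, by (2.2) and the monotonicity of $\hat m_n$.

Counting in slices perpendicular to that coordinate gives $|E_j|\ge\lambda_{j+1}\eta^{d-1}$. For $d\ge3$ we have $2^{d-2}(3/4)^{d-1}\ge9/8$. Together with Lemma 4.1, this yields
$$|E_j|\ge c\,(9/8)^jN(h\wedge1)^{d-1}\lambda_j^{d-1},\qquad\sum_{E_j}\epsilon_i\ge h|E_j|. \tag{4.2}$$

**Step 2: Independent errors.** Let $h=vN^{-1/d}$ with $v\ge C$. Then (4.2) gives
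$$\sum_{E_j}\epsilon_i\ge cv(9/8)^j\lambda_j^{d-1}.$$
The set $E_j\subset\Gamma_j$ is a difference of two nested upper sets. By Lemma 4.3 below, the probability of (4.1) is at most
$$\sum_{j:\lambda_j\ge1}C\exp\big(-cv^2(81/64)^j\lambda_j^{1/2}\big)\le C\exp(-cv^2N^{1/4}).$$
Here we used $\lambda_j^{1/2}\ge\lambda_j^{1/4}$ and $81/64>2^{1/4}$. A union bound over $i^0\in I$ proves (2.3), after adjusting constants. Integration gives the upper bound of Theorem 2.1.

**Step 3: Mixing errors.** At most $C\lambda_j^{d-1}$ lattice lines $\mathcal L$ in direction $\mathbf 1$ meet $\Gamma_j$. By Lemma 4.1, $E_j\cap\mathcal L$ is a terminal segment of the *deterministic* interval $\mathcal L\cap\{m_n^*\le s_j\}$. Let $\Sigma_k$ be the sum of the last $k$ errors in this interval, and put
$$Z_{j,\mathcal L}=\max_{k\ge0}(\Sigma_k-kh/2).$$
With $p>2$ from Lemma 4.4 below, for $x>0$,
$$\mathbb P(Z_{j,\mathcal L}>x)\le\sum_{l\ge0}\mathbb P\Big(\max_{k\le2^{l+1}x/h}\Sigma_k>2^{l-1}x\Big)\le C(hx)^{-p/2}.$$
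Thus $\mathbb EZ_{j,\mathcal L}\le C/h$.

By (4.2), the event (4.1) implies that, for some $j$,
$$\sum_{\mathcal L}Z_{j,\mathcal L}\ge\frac h2|E_j|\ge c\,h(9/8)^jN(h\wedge1)^{d-1}\lambda_j^{d-1}.$$
Markov's inequality, summed over $j$, bounds its probability by $C/(Nh^2(h\wedge1)^{d-1})$. Integrating the minimum of this bound and $1$ over $h>0$ gives $CN^{-1/(d+1)}$. This proves the upper bound of Theorem 2.3. ∎

### 4.3. Proof of the Lower Bounds

#### 4.3.1. Outline and Notation

We construct functions $m_u$ that differ only on a set $A$ far from $D$, and we compute their projections on $D$. We then choose perturbations $u$ that the errors conceal.

Let $R$ be an integer satisfying
$$N^{(d-2)/(d-1)}\le R\le N^{d/(d+1)}, \tag{4.3}$$
and put $h=R/N$ and $V=NR^{d-1}$. Then $V\ge N^{d-1}$ and $hV=R^d$. Write lattice points as $(t,z)$, where
$$t=i_1,\qquad z_k=i_k-i_k^0+R\quad(2\le k\le d).$$
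In these coordinates, $i^0$ has $z=R\mathbf 1$.

Let $\ell$ be the largest power of two not exceeding $N\min(a,1-b_0)/(4d)$, and let $\Omega=\{0,\dots,\ell-1\}^{d-1}$. Define
$$o=\big(\lceil(1+b_0)N/2\rceil,\ 2R\mathbf 1\big),\qquad\iota(v)=o+(v_1+\dots+v_{d-1},\,-v),\qquad H=\iota(\Omega).$$
The height $S(i)=\sum_{k=1}^d(i-o)_k$ vanishes on $H$. The sheet $H$ is at distance at least $cN$ from the boundary of $G$ and from $\{t\le b_0N\}$.

#### 4.3.2. The Construction

**Step 1: The veins.** Fix $\gamma$ with
$$\frac{d-2}{d-1}<\gamma<\frac{d-1}{d}.$$
Put $\ell_j=2^{-j}\ell$ and $\rho_j=\lceil2^{-\gamma j}R\rceil$. Let $J$ be the first index with $\rho_J\ge\ell_J$. Then $J\ge1$, $\ell_J\ge1$, and $\rho_j\le2\ell_j$ for $j\le J$.

For $j\le J$, consider a dyadic cell $\Delta\subset\Omega$ of side $\ell_j$, with lowest corner $v_\Delta$. Mark the points
$$v_\Delta+q\rho_j\omega,\qquad\omega\in\{0,1\}^{d-1},\quad q\in\mathbb Z\cap[0,\ell_j/(2\rho_j)].$$
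For each marked point $v$, take the lattice cube $Q$ of radius $d\rho_j$ centred at $\iota(v)$. It contains $\iota(v')$ whenever $\|v'-v\|_\infty\le\rho_j$. Let $\mathcal Q_j$ be the collection of these cubes over all cells of side $\ell_j$, so that
$$|\mathcal Q_j|\le C2^{j(d-1)}\ell_j/\rho_j .$$
For $Q\in\mathcal Q_j$ put $Q^\pm=Q\pm2d\rho_j\mathbf 1$. Let $B_0$ be the union of all the cubes $Q,Q^+,Q^-$, and define
$$\psi=R^d\sum_{j=0}^J2^{-j(d-1)}\sum_{Q\in\mathcal Q_j}\frac{1_{Q^-}-1_{Q^+}}{|Q|}.$$

A box of side $6d\rho_j$ meets at most $C$ cells of side $\ell_j$, and it contains at most $C$ marked points from each. Hence the cubes $Q^\pm$ of one generation have bounded overlap. Since $\gamma d<d-1$,
$$\|\psi\|_\infty\le C\sum_j2^{-j(d-1-\gamma d)}\le C. \tag{4.4}$$

We claim that every monotone $\phi$ on $B_0$ satisfies
$$\frac{R^d}{\ell^{d-1}}\sum_{i\in H}|\phi(i)-\phi(o)|\le-\langle\psi,\phi\rangle. \tag{4.5}$$
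For $j<J$, the marked points of a cell join its lowest corner to that of each child, in steps of size at most $\rho_j$. For $j=J$, the single cube of the cell contains $\iota(\Delta)$. In particular, $H\subset B_0$.

Consequently, $|\phi(\iota(v))-\phi(o)|$ is at most the sum of the oscillations of $\phi$ over the cubes of all cells containing $v$. The oscillation over $Q$ is at most the average of $\phi$ over $Q^+$ minus its average over $Q^-$. A cell of generation $j$ contains a fraction $2^{-j(d-1)}$ of $\Omega$, so averaging over $v$ proves (4.5).

**Step 2: The volume of the sheet.** Enlarge each $Q\in\mathcal Q_j$ to radius $6d^2\rho_j$, and let $B_1$ be the union of the enlarged cubes. Since $\gamma(d-1)>d-2\ge1$ and $2^J\le\ell$,
$$|B_1|\le C\sum_{j\le J}2^{j(d-2)}\ell\rho_j^{d-1}\le C(\ell R^{d-1}+\ell^{d-1})\le C_1V .$$
On $Q\cup Q^+\cup Q^-$ we have $|S|\le3d^2\rho_j$. Also, $\|i'-i\|_1=S(i')-S(i)$ whenever $i\le i'$. Therefore
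$${\downarrow}B_0\cap\{S\ge0\}\subset B_1,\qquad{\uparrow}B_0\cap\{S\le0\}\subset B_1. \tag{4.6}$$

Put $w=\lceil2C_1V/\ell^{d-1}\rceil$, so that $w\asymp Nh^{d-1}=o(N)$. Let $H_q=H+qe_1$, where $e_1$ is the first unit vector. For any set $A\subset H_1\cup\dots\cup H_w$, define
$$B={\uparrow}(B_0\cup A)\cap{\downarrow}(B_0\cup A).$$
By (4.6), $B\subset B_1\cup\{0\le S\le w\}$. Moreover, $B$ lies in every box that contains $B_0\cup A$. Hence
$$|B|\le CV,\qquad B\subset G\cap\{t>b_0N,\ z\le4dR\mathbf 1\}. \tag{4.7}$$

Finally, put $P=(\{t\le b_0N\}\cup{\downarrow}B)\setminus B$. The set $B$ contains every point lying between two of its points. It follows that both $P$ and $P\cup B$ are lower sets of $G$. Also, $D\subset P$.

**Step 3: The tube.** Let $\bar z$ be the mean of $z_2,\dots,z_d$. For $0\le\theta\le h$, define
$$\Lambda=\frac{\bar z-4dR}{2N},\qquad s=\min(R,z_2,\dots,z_d),\qquad F_\theta=\max\{\Lambda,\ \min(\theta,s/N)\}.$$
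Each $F_\theta$ is monotone and is $1$-Lipschitz for the distance $\|\cdot\|_\infty/N$. Also, $F_\theta(i^0)=\theta$. Put $E_\theta=F_\theta-\Lambda$, so that $0\le E_\theta\le E_h$.

Where $E_h>0$, we have $\bar z-4dR<2s$. Since $s\le\min(\bar z,R)$, this implies
$$s>-4dR,\qquad 0\le z_k-s\le4d^2R\quad(2\le k\le d).$$
Thus $E_h\le Ch$, and the support of $E_h$ has at most $CV$ points.

Fix an integer $\kappa>\max(4d^2,1/a_0)$. On the support of $E_h$, define
$$\pi(t,z)=\big(\lfloor t/\kappa\rfloor,\ s\mathbf 1+\lfloor(z-s\mathbf 1)/\kappa\rfloor\big),$$
with coordinatewise rounding. The image lies in $G\cap\{t<a_0N\}\subset P\setminus D$. The map preserves $s$, so it is at most $\kappa^d$-to-one. It also satisfies $\pi(i)\le i$ and $\pi(i)\le o$. In particular, $\Lambda(\pi(i))<\min(s(i)/N,0)$, which gives
$$F_\theta(\pi(i))=\min(\theta,s(i)/N). \tag{4.8}$$

Define, with sums over the support of $E_h$ in $P$,
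$$m_P=\Lambda+\sum_iE_h(i)\delta_{\pi(i)},\qquad\Phi(\theta)=\sum_i\big(E_h(i)-E_\theta(i)\big).$$
The function $m_P$ is bounded by $C$ and equals $\Lambda$ on $D$. The function $\Phi$ is continuous and non-increasing, and
$$0\le\Phi(\theta)\le CV(h-\theta),\qquad\Phi(0)\ge b_0R^d. \tag{4.9}$$
The last inequality holds because $F_h-F_0=h$ when $R\mathbf 1\le z\le2R\mathbf 1$.

For every monotone $\phi$ on $G$, we claim that
$$\sum_P(m_P-F_\theta)(\phi-F_\theta)\le\Phi(\theta)(\phi(o)-\theta). \tag{4.10}$$
With $\xi=\phi-F_\theta$, the left side equals
$$\sum_iE_\theta(i)\big[\xi(\pi(i))-\xi(i)\big]+\sum_i\big[E_h(i)-E_\theta(i)\big]\xi(\pi(i)).$$
If $E_\theta(i)>0$, then (4.8) gives $F_\theta(i)=F_\theta(\pi(i))$. So the first sum is nonpositive. If $E_h(i)>E_\theta(i)$, then $s(i)/N>\theta$, and so $\xi(\pi(i))\le\phi(o)-\theta$. This proves (4.10).

**Step 4: The projection.** Call $u:A\to[-1,1]$, extended by zero, *admissible* if

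1. $\sum_{q=1}^wu_+(i+qe_1)\le b_0R^d/\ell^{d-1}$ for every $i\in H$;
2. $u$ is negative only at maximal points of $B$ that lie outside $B_0$.

Define
$$m_u=\begin{cases}m_P&\text{on }P,\\ h+\psi-u&\text{on }B,\\ 2&\text{elsewhere.}\end{cases}$$

**Proposition 4.2.** *For admissible $u$, we have $|m_u|\le C$ on $G$ and $m_u=\Lambda$ on $D$. There is $\theta\in[0,h]$ such that $\Pi m_u=F_\theta$ on $D$ and*
$$\theta\le h-\frac cV\sum_Au_+ .$$
*If $u\le0$, then $\theta=h$.*

*Proof.* The first two assertions follow from (4.4) and Step 3.

Suppose first that $u\ge0$, and let $\mu=\sum u$. Put $\chi=\psi-u+\mu\delta_o$. For monotone $\phi$ on $B$, we have $\phi(i+qe_1)\ge\phi(i)$ whenever $i\in H$ and $i+qe_1\in A$. Admissibility and (4.5) therefore give
$$\langle\chi,\phi\rangle=\langle\psi,\phi\rangle+\sum_Au\,(\phi(o)-\phi)\le0. \tag{4.11}$$
Note also that $\sum_B\chi=0$.

Since $\mu\le b_0R^d$, (4.9) provides $\theta_1\in[0,h]$ with $\Phi(\theta_1)=\mu$. If $u=0$, take $\theta_1=h$. For $\theta\in[\theta_1,h]$, let $g_\theta$ be the monotone projection, on the partially ordered set $B$, of
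$$m_u+\Phi(\theta)\delta_o=h+\chi-(\mu-\Phi(\theta))\delta_o. \tag{4.12}$$

By (4.11), the average of (4.12) over a nonempty upper set of $B$ is at most $h$. Its average over a nonempty lower set not containing $o$ is at least $h$. As in the proof of Lemma 4.1, projection preserves averages over its level sets. Applied to the set where $g_\theta$ is largest, this gives $g_\theta\le h$. If the set where $g_\theta$ is smallest did not contain $o$, it would give $g_\theta\equiv h$, a contradiction. Hence
$$g_\theta(o)\le g_\theta\le h\quad\text{on }B .$$

By (4.11), $g_{\theta_1}\equiv h$. The continuous function $\theta\mapsto g_\theta(o)-\theta$ is thus nonnegative at $\theta_1$ and nonpositive at $h$. Choose $\theta\in[\theta_1,h]$ with $g_\theta(o)=\theta$.

Let $f$ equal $F_\theta$ on $P$, $g_\theta$ on $B$, and $2$ elsewhere. By (4.7), $\Lambda\le0$ on ${\downarrow}B$, and so $F_\theta\le\theta$ there. Since $P$ and $P\cup B$ are lower sets, $f$ is monotone. For monotone $\phi$, the definition of $g_\theta$ gives
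$$\sum_B(m_u-f)(\phi-f)\le-\Phi(\theta)(\phi(o)-\theta).$$
Adding (4.10) shows that $f=\Pi m_u$. Summing (4.12) over $B$ and using (4.7) and (4.9), we obtain
$$\mu=\Phi(\theta)+\sum_B(h-g_\theta)\le CV(h-\theta).$$
This proves the proposition for $u\ge0$.

For general $u=u_+-u_-$, let $f=\Pi m_{u_+}$. If $u(i)<0$, then $m_{u_+}(i)=h$, and $f=2$ at all points strictly above $i$. We must have $f(i)=h$, since otherwise raising $f(i)$ to $h$ would improve the fit.

Now $f+u_-$ is monotone, and its residual from $m_u$ is $m_{u_+}-f$. This residual vanishes on the support of $u_-$. By (2.1), $\Pi m_u=f+u_-$, which agrees with $f$ on $D$. ∎

#### 4.3.3. Final Part: Proofs of Theorems 2.1–2.3

Add a bounded constant to $m_u$, so that $\Lambda$ becomes $(x_2+\dots+x_d)/(2(d-1))$, and multiply by $2(d-1)\tau$. For small $\tau$, Proposition 4.2 shows that the resulting array is bounded by $M$ and satisfies (2.2). It extends to a member of $\mathcal F_n^0$: modify the linear function by disjoint smooth bumps at the design points outside $[a_0,b_0]^d$.

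The projection commutes with these two operations. We may therefore work with $m_u$ itself, replacing $\sigma$ by $\sigma/(2(d-1)\tau)$. By taking $\tau$ small, we may assume that this new $\sigma$ exceeds any prescribed constant. The quantity to be estimated is $\theta=\Pi m_u(i^0)$.

In each case we give two hypotheses with the following properties:

- under the first, $\theta=h$;
- under the second, $\theta\le h-ch$ with probability $1-o(1)$;
- the two laws of the data have total variation distance at most $1/2$.

The test that compares $T$ with $h-ch/2$ has error probabilities summing to at least $1/2$. The maximal risk of $T$ is consequently at least a constant multiple of $h$.

**Independent errors.** Since $|B_1|\le w\ell^{d-1}/2$, there is $q\in\{1,\dots,w\}$ such that $A=H_q\setminus B_1$ has at least $\ell^{d-1}/2$ points. These points all have height $q$, and by (4.6) none lies below a point of $B_0$. They are therefore maximal in $B$.

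For an integer $2\le k\le\log N$, let $R$ be the smallest integer with $b_0R^d\ge\ell^{d-1}/k^2$. Then (4.3) holds, and
$$h\asymp(Nk^2)^{-1/d}.$$
Take $\nu_0,\nu_1$ from Lemma 4.5 below. Under hypothesis $j\in\{0,1\}$, draw the values $u(i)$, $i\in A$, independently from $\nu_j$. Every realization is admissible.

Under hypothesis $0$ we have $u\le0$, so $\theta=h$. Under hypothesis $1$, Chebyshev's inequality gives
$$\sum_Au_+\ge|A|/(8k^2)\ge cR^d=chV$$
with probability $1-o(1)$. On this event, $\theta\le h-ch$.

*For Theorem 2.1*, take $k=2$, and let $\bar\nu$ be the common mean of $\nu_0$ and $\nu_1$. Under hypothesis $j$, set $\epsilon_i=\bar\nu-U_i$. Here the $U_i$ are independent of each other and of $u$, with law $\nu_{1-j}$ on $A$ and law $\nu_0$ off $A$. These errors are centred, bounded by $2$, and of equal variance, so (E1) holds.

On $A$, the sum $u(i)+U_i$ has law $\nu_0*\nu_1$ under either hypothesis. The two laws of the data therefore coincide. The risk is at least $ch\asymp n^{-1/d^2}$.

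*For Theorem 2.2*, take $k=\lceil3d\log N/\log\log N\rceil$. By Lemma 4.5, the total variation distance between the two laws of the data is at most $CN^{d-1}(k!)^{-1/2}=o(1)$. The risk is at least $c(Nk^2)^{-1/d}$, as required.

**Mixing errors.** Take $R=\lfloor N^{d/(d+1)}\rfloor$ and $A=H_1\cup\dots\cup H_w$. Then $h\asymp N^{-1/(d+1)}$ and $w\asymp h^{-2}$.

Every point of $\mathbb Z^d$ has a unique representation $\iota(v)+qe_1$ with $(q,v)\in\mathbb Z\times\mathbb Z^{d-1}$. Let $\Omega'=\{0,\dots,\ell/2-1\}^{d-1}$. With independent standard normal variables $\zeta_{q,v}$, define
$$\epsilon_{q,v}=|\Omega'|^{-1/2}\sum_{v'\in\Omega'}\zeta_{q,v-v'} .$$
This field is stationary with standard normal marginals, and its layers $\{S=q\}$ are independent. For nonzero $k\ge0$, the orthants $\{i\le l-k\}$ and $\{i\ge l\}$ meet disjoint sets of layers. Hence $\beta_k=0$, and (E2) holds.

Let $\eta=c_2h$, where $c_2>0$ is a small constant. Subtract $\eta|\Omega'|^{-1/2}$ from $\zeta_{q,v}$ for $1\le q\le w$ and $v\in\Omega'$. This subtracts from the error field the function
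$$u(q,v)=\eta\,\frac{|\Omega'\cap(v-\Omega')|}{|\Omega'|}\,1_{\{1\le q\le w\}} .$$
It is supported on $A$, takes values in $[0,\eta]$, and satisfies $\sum u=\eta w|\Omega'|\asymp c_2hV$. Since $w\eta\le Cc_2R^d/\ell^{d-1}$, it is admissible for small $c_2$.

Thus $\theta=h$ for $m_0$, while $\theta\le h-ch$ for $m_u$. By the data processing inequality, the Kullback–Leibler divergence between the two laws of the data is at most $w\eta^2/2\le Cc_2^2$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. The risk is at least $ch\asymp n^{-1/(d(d+1))}$, which completes the proof of Theorem 2.3. ∎

### 4.4. Other Auxiliary Results

The following lemmas use standard techniques; compare [7] for the first and [3, 14] for the last.

**Lemma 4.3.** *Assume (E1) and $d\ge3$. For a lattice cube $\Gamma$ of radius $\lambda\ge1$ and for $v\ge C$,*
$$\mathbb P\Big(\max_{U\text{ upper in }G}\Big|\sum_{U\cap\Gamma}\epsilon_i\Big|\ge v\lambda^{d-1}\Big)\le C\exp(-cv^2\lambda^{1/2}).$$

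*Proof.* Enlarge $\Gamma$ to a cube of side $\ell=2^k\asymp\lambda$, and set the errors outside $\Gamma\cap G$ to zero. For an upper set $U$ of this cube, let $U_j$ be the union of the dyadic cubes of side $2^j$ contained in $U$. Thus $U_0=U$, and we put $U_{k+1}=\emptyset$.

Along a diagonal chain of dyadic cubes, at most one meets $U$ without being contained in it. Hence $|U_j\setminus U_{j+1}|\le2d\,2^j\ell^{d-1}$.

The set $U_j$ determines $U_{j+1}$ and is an upper set of the coarse grid. Each of its two-dimensional slices is described by a lattice path. There are therefore at most $4^{(\ell/2^j)^{d-1}}$ possibilities for $U_j$.

The probability that some $U$ satisfies $|\sum_{U_j\setminus U_{j+1}}\epsilon_i|\ge v2^{-j/4}\ell^{d-1}$ is thus at most
$$2\exp\Big((\ell/2^j)^{d-1}\log4-\frac{v^22^{-3j/2}\ell^{d-1}}{4d\sigma^2}\Big)\le2\exp\big(-cv^2\ell^{1/2}2^{3(k-j)/2}\big),$$
where we used $d\ge3$ and $v\ge C$. Summing over $0\le j\le k$ and rescaling $v$ proves the lemma. ∎

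**Lemma 4.4.** *Assume (E2) and $d\ge3$. There is $p>2$ such that, for all $i$ and all $q\ge1$,*
$$\mathbb E\max_{1\le k\le k'\le q}\Big|\sum_{j=k}^{k'}\epsilon_{i+j\mathbf 1}\Big|^p\le Cq^{p/2}.$$

*Proof.* Put $X_j=\epsilon_{i+j\mathbf 1}$ and $\mathcal G_j=\sigma(X_{j'}:j'\le j)$. The strong mixing coefficients of this sequence satisfy $\alpha_l\le\beta_{l\mathbf 1}\le C_\beta l^{-dL}$. For $1\le p\le2r$, McLeish's inequality [12, Lemma 2.1] gives
$$\|\mathbb E(X_j\mid\mathcal G_{j-l})\|_p\le6\,\alpha_l^{1/p-1/(2r)}\|X_j\|_{2r}.$$
Since $dL(\frac12-\frac1{2r})>d/2>1$, these bounds are summable in $l$ for some $p\in(2,2r)$. Hence, in $L^p$,
$$X_j=\sum_{l\ge0}\big[\mathbb E(X_j\mid\mathcal G_{j-l})-\mathbb E(X_j\mid\mathcal G_{j-l-1})\big].$$
For fixed $l$, the summands are martingale differences in $j$. The inequalities of Burkholder and Doob, summed over $l$, bound the $L^p$ norm of the largest absolute initial sum by $C\sqrt q$. Every interval sum is a difference of two initial sums. ∎

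**Lemma 4.5.** *For each $k\ge2$, there are probability measures $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{1/(2k^2)\}$ with the same first $k$ moments, such that $\nu_1\{1/(2k^2)\}\ge1/2$. For $\sigma\ge1$, their convolutions with $\mathcal N(0,\sigma^2)$ have total variation distance at most $C(k!)^{-1/2}$.*

*Proof.* Let $x_j=\cos(j\pi/k)$ for $0\le j\le k$, and let $x_*=1+k^{-2}$. Let $l_j$ be the Lagrange basis polynomials for the nodes $x_j$. The signed measure
$$\delta_{x_*}-\sum_jl_j(x_*)\delta_{x_j}$$
annihilates all polynomials of degree at most $k$.

The sign of $l_j(x_*)$ is $(-1)^j=T_k(x_j)$, where $T_k$ is the Chebyshev polynomial. Therefore
$$\sum_j|l_j(x_*)|=T_k(x_*)\le\cosh\sqrt2<3 .$$
The positive and negative parts of the signed measure thus have the same mass, which is less than $2$. Normalize them and map them by $x\mapsto(x-1)/2$ to obtain $\nu_1$ and $\nu_0$, respectively.

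Finally, expand the densities of the two convolutions, relative to $\mathcal N(0,\sigma^2)$, in Hermite polynomials. By the Cauchy–Schwarz inequality, their $L^1$ distance is at most
$$\Big(\sum_{j>k}\frac{\big(\int x^j\,d(\nu_1-\nu_0)\big)^2}{\sigma^{2j}\,j!}\Big)^{1/2}\le C(k!)^{-1/2}.\qquad∎$$
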